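\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Below the linear bound in the JL lemma]
{Below the Linear Dimension Bound in the Johnson--Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jain recently determined the optimal dimension in the Johnson--Lindenstrauss
lemma up to a universal constant, and attained it with a linear map. For
distortion $1+\eps$ and a large number $n$ of points, the best known constant
has remained that of a random projection, which uses
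$(\kappa(\eps)+o(1))\log n$ dimensions for an explicit
$\kappa(\eps)\sim8\eps^{-2}$. We show that this is not optimal. There is a
universal $\gamma>0$ such that $(1-\gamma)\kappa(\eps)\log n$ dimensions suffice
for every $0<\eps<1/2$ and every sufficiently large point set. For small
$\eps$, dimension $7.9\,\eps^{-2}\log n$ suffices. In the worst case such
embeddings must be nonlinear. For separated points on a sphere, we lower the
constant from $8$ to $6$.
\end{abstract}

\maketitle

\section{Introduction}

How many coordinates are needed to represent $n$ points of Euclidean space with
small relative error? A map $f:X\to\R^r$ on a finite set $X\subseteq\R^d$ has
\emph{distortion at most $1+\eps$} if the ratios
$\norm{f(x)-f(y)}/\norm{x-y}$ all lie in one interval
$[\lambda,(1+\eps)\lambda]$ with $\lambda>0$. Johnson and Lindenstrauss
\cite{JL} showed that such a map always exists with $r=O(\eps^{-2}\log n)$.

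Lower bounds were proved by Alon \cite{Alon}, Larsen and Nelson
\cite{LN1,LN2}, and Alon and Klartag \cite{AK}. The order of magnitude was
settled by Jain \cite[Theorem~1.1]{Jain}, who proved that for $0<\eps<1/2$ some
\emph{linear} map achieves
\begin{equation}\label{eq:jain}
 r\leq C\min\{d,\,n-1,\,D(n,\eps)\},
 \qquad D(n,\eps)=\eps^{-2}\log(2+\eps^2n).
\end{equation}
The lower bounds match \eqref{eq:jain} even for nonlinear maps. Any further
saving in the worst-case dimension must therefore come from the constant.

When $n$ is large in terms of $\eps$, the best known constant still comes from
a random projection and a union bound. To describe it, put
$J(s)=(s-1-\log s)/2$. The Chernoff bounds for the chi-square law are
\begin{equation}\label{eq:chernoff}
 \Prob\{\chi_r^2\leq sr\}\leq e^{-rJ(s)}\quad(0<s\leq1),
 \qquad
 \Prob\{\chi_r^2\geq sr\}\leq e^{-rJ(s)}\quad(s\geq1).
\end{equation}
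Define
\[
 s_-=\frac{2\log(1+\eps)}{(1+\eps)^2-1},\qquad
 s_+=(1+\eps)^2s_-,\qquad
 \kappa(\eps)=\frac2{J(s_-)}=\frac2{J(s_+)}.
\]
By \eqref{eq:chernoff}, a Gaussian matrix with
$\lceil\kappa(\eps)\log n\rceil$ rows has distortion at most $1+\eps$ with
positive probability. As $\eps\to0$,
\[
 \kappa(\eps)=(8+o(1))\eps^{-2}.
\]
This is the familiar constant of the standard proofs; see \cite{FM,DG}. Naor
\cite{Naor} optimizes the union bound over the choice of random matrix, and
Burr, Gao, and Knoll \cite{BGK} show that the corresponding constant is sharp
for random linear maps that do not depend on the data.

Our main result goes below this bound for every point set.

\begin{theorem}\label{thm:main}
There are universal constants $\gamma,\eps_0>0$ and $n_0$ with the following
property. Let $0<\eps<1/2$, and let $X\subseteq\R^d$ consist of $n\geq2$ points.
\begin{enumerate}
\item[(a)] If $n\geq n_0$, then $X$ embeds into $\R^r$ with distortion at most
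$1+\eps$ for some
\[
 r\leq(1-\gamma)\,\kappa(\eps)\log n.
\]
\item[(b)] If $\eps\leq\eps_0$, then $X$ embeds into $\R^r$ with distortion at
most $1+\eps$ for some
\[
 r\leq7.9\,\eps^{-2}\log n.
\]
\end{enumerate}
\end{theorem}

No sharpening of the constant in Jain's theorem can give this, because linear
maps stop at $\kappa(\eps)$. We record this fact only to make the comparison
precise. Its proof is the net argument of \cite{LN1} together with a
second-moment count, and we claim no novelty for it.

\begin{proposition}\label{prop:linear}
Fix $\eps>0$ and $0<\gamma<1$. For all large $n$, there is an $n$-point Euclidean
set on which every linear map into dimension at most
$(1-\gamma)\kappa(\eps)\log n$ has distortion greater than $1+\eps$.
\end{proposition}\pa\textbf{Remark.}
(i) In the normalization of \eqref{eq:jain}, part (b) gives
$r\leq7.94\,D(n,\eps)$ when $\eps\leq\eps_0$ and $n\geq\eps^{-400}$. When $n$ is
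close to $\eps^{-2}$, the bound \eqref{eq:jain} is the better one.

\smallskip
(ii) The saving is numerically small, and we do not determine the optimal
constant. What the theorem establishes is that linear maps, even those chosen
with full knowledge of the data, miss the optimal dimension by a constant
factor at every $\eps\in(0,1/2)$.

\smallskip
(iii) The embedding is easy to sample. It requires a Gaussian projection, one
pass over the pairs of points, the factorization of an $n\times n$
positive-semidefinite matrix, and a second Gaussian projection.

\subsection{Selective stretching}

We repair a Gaussian projection by lengthening the pairs that it contracts
most. The first ingredient says that these pairs do not touch the pairs that it
expands most.

Assume throughout that $d\geq2$. For every triple $(x,y,z)\in X^3$, fix a
two-dimensional linear subspace containing $x-z$ and $y-z$. We call these
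subspaces the \emph{planes of $X$}. The unit vectors $(x-y)/\norm{x-y}$ are the
\emph{directions of $X$}.

\begin{proposition}\label{prop:planes}
Let $r\geq2$, let $G$ be an $r\times d$ matrix with independent $N(0,1/r)$
entries, and put
\[
 \ell=\frac{\log n+2\log\log n}{r-1}.
\]
With probability $1-o(1)$ as $n\to\infty$, uniformly in $r$ and $X$, both of the
following hold.
\begin{enumerate}
\item[(a)] Every direction $w$ of $X$ satisfies $J(\norm{Gw}^2)\leq2\ell$.
\item[(b)] On every plane of $X$, the two eigenvalues of the quadratic form
$v\mapsto\norm{Gv}^2$ satisfy $J(\lambda_1)+J(\lambda_2)\leq3\ell$.
\end{enumerate}
\end{proposition}

A maximal contraction and a maximal expansion in one plane would cost $4\ell$,
and only $3\ell$ is available. Our main tool converts this slack into a new
Euclidean configuration.

\begin{theorem}\label{thm:stretch}
Let $\beta>0$. Let $F:\R^d\to[0,\infty)$ be continuous, even, and differentiable
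on $\{F>0\}$, with $F(0)=0$. There is a map $g:X\to\R^n$ such that, for all
distinct $x,y\in X$, the quantity
\[
 \psi=\frac{\norm{g(x)-g(y)}^2}{\norm{x-y}^2}
\]
has the following properties.
\begin{enumerate}
\item[(a)] $\psi\geq\beta a^2/(\beta+a^2)$, where $a=F(x-y)/\norm{x-y}$.
\item[(b)] If $\psi>0$, then some plane of $X$ contains both
$w=(x-y)/\norm{x-y}$ and a vector $v$ with
\[
 F(v)>0\qquad\text{and}\qquad\psi\leq\beta+\ip{\nabla F(v)}{w}^2.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.}
We will take $F$ to be positive only on strongly contracted vectors. Part (a)
then says that every such pair is stretched. Part (b) says that any stretched
pair shares a plane with a contracted vector, so it has room to grow. Neither
bound depends on $n$, on $d$, or on the number of distance scales in $X$.

\subsection{Separated points on a sphere}

On a sphere, distances can be adjusted in both directions by moving points
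radially. This gives a larger saving, and it shows the use of
Proposition~\ref{prop:planes} in its simplest form.

We first restate that proposition for $\ell\to0$. Since
$J(1+t)=(1+o(1))t^2/4$ as $t\to0$, there is
\begin{equation}\label{eq:sigma}
 \sigma=(1+o(1))\sqrt{\frac{2\log n}{r}}
\end{equation}
such that, with probability $1-o(1)$, the matrix $H=(I-G^{\mathsf T}G)/\sigma$
satisfies
\begin{equation}\label{eq:H}
 |\ip{Hw}{w}|\leq2\quad\text{for every direction $w$},
 \qquad
 \norm{H_V}_F^2\leq6\quad\text{for every plane $V$}.
\end{equation}
Here $H_V$ is the compression of $H$ to $V$.

\begin{theorem}\label{thm:sphere}
For every $\delta>0$ there is $K$ such that the following holds. Any $n\geq2$
unit vectors with pairwise distances at least $K\sqrt\eps$ embed with distortion
at most $1+\eps$ in dimension at most $(6+\delta)\eps^{-2}\log n$.
\end{theorem}

\begin{proof}
Put $r=\lfloor(6+\delta)\eps^{-2}\log n\rfloor$. We may assume $n-1>r$, since
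otherwise the affine span gives an isometric embedding. As $K\sqrt\eps\leq2$,
letting $K\to\infty$ forces $\eps\to0$ and $n\to\infty$. Fix $G$ satisfying
\eqref{eq:H} for $X\cup\{0\}$.

Two directions issuing from the same point $x$ lie in a common plane $V$, and
the eigenvalues of $H_V$ differ by at most $\sqrt{12}$. Hence there is
$c_x\in[-2,2]$ with $|\ip{Hw}{w}-c_x|\leq\sqrt3$ for all directions $w$ issuing
from $x$. Set $a_x=1+\sigma c_x/2$ and $f(x)=a_xGx$.

For $u=a_xx-a_yy$, we have
\[
 \norm u^2=a_xa_y\norm{x-y}^2+(a_x-a_y)^2,
 \qquad \norm{u-(x-y)}\leq2\sigma.
\]
Both $u$ and $x-y$ lie in the plane of $(x,y,0)$, so
$\ip{Hu}{u}=\ip{H(x-y)}{x-y}+O(\sigma)$. With $w$ the direction of $x-y$, it
follows that
\[
 \frac{\norm{f(x)-f(y)}^2}{\norm{x-y}^2}
 =1+\sigma\Bigl(\frac{c_x+c_y}2-\ip{Hw}{w}\Bigr)
 +O\Bigl(\frac{\sigma^2}{K^2\eps}\Bigr).
\]
The distortion is thus at most $1+(\sqrt3+o(1))\sigma$. By \eqref{eq:sigma},
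$3\sigma^2=(6+o(1))\eps^2/(6+\delta)$, so this is below $1+\eps$ for large $K$.
\end{proof}

\subsection{Proof overview}

The radial correction is not available for a general set, which may contain
collinear chains and distances at many scales. We use instead a map
\begin{equation}\label{eq:f}
 f(x)=Gx+\tau G'g(x),
\end{equation}
where $g$ comes from Theorem~\ref{thm:stretch}, the number $\tau$ is small, and
$G'$ is a fresh Gaussian matrix with $r$ rows. The second term adds roughly
$\tau^2\psi$ to the squared length ratio of a pair, and it costs no extra
dimensions. By Proposition~\ref{prop:planes}, this raises the smallest ratios
and leaves the upper bound on the ratios intact.

To construct $g$, we give each point the height
$\eta(x)=\max_{z\in X}F(x-z)$. Taking a maximum prevents the contributions of
different partners and different scales from accumulating. It also means that
$\eta(x)-\eta(y)$ is controlled by a single third point, which is why estimates
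on planes are enough. We then regard $(x,\eta(x))$ as a point of hyperbolic
upper half-space and apply a positive-definite kernel on that space.

Positive-definite functions of hyperbolic distance are classical \cite{FH},
and we need only a mixture of Gaussian kernels \cite{Sch}. An added coordinate
given by a Lipschitz height function appears in terminal embeddings and outer
extensions \cite{EFN,MMMR}. Bounded nonlinear features are used for local and
snowflake dimension reduction in \cite{BRS,GK}. The difference here is that the
heights are computed from the errors of the projection being repaired.

\subsection{Notation}

Logarithms are natural. We write $\norm{\cdot}$ for the Euclidean norm of a
vector and the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius
norm. The matrix $G$ is always as in Proposition~\ref{prop:planes}, and $G'$ is
an independent $r\times n$ matrix with independent $N(0,1/r)$ entries.

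\section{Dimension reduction by a corrected Gaussian map}

In this section we deduce Theorem~\ref{thm:main} from
Proposition~\ref{prop:planes} and Theorem~\ref{thm:stretch}. In both parts, $g$
is determined by $G$, and $f$ is defined by \eqref{eq:f}. For a pair $x,y$ with
direction $w$, we can therefore write
\begin{equation}\label{eq:increment}
 \frac{f(x)-f(y)}{\norm{x-y}}=Gw+\tau\sqrt\psi\,\zeta,
\end{equation}
where $\zeta\sim N(0,I_r/r)$ is independent of $G$. Indeed, if $\psi>0$ take
$\zeta=G'(g(x)-g(y))/\norm{g(x)-g(y)}$, and otherwise take the first column of
$G'$. Let $R$ denote the squared norm of \eqref{eq:increment}.

The constant $7.9$ comes from the following choice of $F$, which is constructed
in Section~\ref{sec:profile}.

\begin{proposition}\label{prop:profile}
Let $\beta=0.08$. There is a continuous function $b:\R\to[0,\infty)$,
differentiable where it is positive, with the following properties.
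\begin{enumerate}
\item[(a)] For all $t\leq2$, we have
$t-\beta b(t)^2/(\beta+b(t)^2)\leq1.9748$.
\item[(b)] Let $H$ be symmetric and set
$F(v)=\norm v\,b(\ip{Hv}{v}/\norm v^2)$, with $F(0)=0$. Let $V$ be a
two-dimensional subspace with $\norm{H_V}_F^2\leq6$. If $v,w\in V$, $F(v)>0$, and
$\norm w=1$, then
\[
 \beta+\ip{\nabla F(v)}{w}^2\leq2+\ip{Hw}{w}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $r=\lfloor7.9\,\eps^{-2}\log n\rfloor$. As before, we may assume $n-1>r$.
Then $n\to\infty$ as $\eps\to0$, and all error terms below are uniform in $X$.

Fix $G$ satisfying \eqref{eq:H}. Apply Theorem~\ref{thm:stretch} with the
$\beta$ and $F$ of Proposition~\ref{prop:profile}. We claim that every pair
satisfies
\begin{equation}\label{eq:window}
 -1.9748\leq\psi-\ip{Hw}{w}\leq2.
\end{equation}
For the lower bound, combine Theorem~\ref{thm:stretch}(a) with
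Proposition~\ref{prop:profile}(a) at $t=\ip{Hw}{w}$. The upper bound follows from
\eqref{eq:H} if $\psi=0$, and from part (b) of the same two statements if
$\psi>0$. In particular, $\psi\leq4$.

Take $\tau=\sqrt\sigma$. By \eqref{eq:chernoff}, the Gaussian tail bound, and a
union bound over the pairs, with probability $1-o(1)$ we have
\[
 \norm\zeta^2=1+O(\sigma),\qquad\ip{Gw}{\zeta}=O(\sigma)
\]
for all pairs at once. Expanding \eqref{eq:increment} gives
\[
 R=1+\sigma\bigl(\psi-\ip{Hw}{w}\bigr)+O(\sigma^{3/2}).
\]
By \eqref{eq:window} and \eqref{eq:sigma}, the distortion of $f$ is at most
\[
 1+(1.9874+o(1))\sigma
 =1+\Bigl(1.9874\sqrt{2/7.9}+o(1)\Bigr)\eps.
\]
Since $2\cdot1.9874^2<7.8996$, this is below $1+\eps$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first fix $\eps>0$, allow all constants to depend on it, and let
$n\to\infty$. Write $J_0=J(s_\pm)$. For $\theta>0$, let
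$s_-(\theta)<1<s_+(\theta)$ be the two solutions of $J(s)=\theta J_0$, so that
$s_\pm(1)=s_\pm$. Put
\[
 p=s_-(0.8),\qquad q=s_-(0.9),\qquad M=s_+(1.6),\qquad c=(p-q)^2/2.
\]
Then $s_-<q<p<1<M$. Choose $\tau>0$ so small that, with $\rho=c\tau^2$,
\begin{equation}\label{eq:tau}
 \sqrt{s_+(0.8)}+5\tau M^2\leq\sqrt{s_+},
 \qquad
 \sqrt q-5\tau M^2\geq\sqrt{(1+\rho)s_-}.
\end{equation}
Set $s_1=(1+\rho/3)s_-$ and $s_2=(1+2\rho/3)s_-$. Note that
$J(s_2/(1+\rho))>J_0$ and $s_+<(1+\eps)^2s_1$. We can therefore choose
$0<\gamma\leq1/20$ such that
\begin{equation}\label{eq:gamma}
 (1-\gamma)J\Bigl(\frac{s_2}{1+\rho}\Bigr)>J_0,
 \qquad
 s^*:=s_+\Bigl(\frac1{1-2\gamma}\Bigr)<(1+\eps)^2s_1.
\end{equation}

Let $r=\lfloor(1-\gamma)\kappa(\eps)\log n\rfloor$, so that
$2\ell\to J_0/(1-\gamma)$. With probability $1-o(1)$, every pair and every plane
satisfy
\begin{equation}\label{eq:good}
 \norm{Gw}^2\leq s^*,\qquad
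 J(\lambda_1)+J(\lambda_2)\leq1.6J_0,\qquad
 \norm\zeta^2\leq M.
\end{equation}
The first two bounds come from Proposition~\ref{prop:planes}. By
\eqref{eq:chernoff}, the third fails for a given pair with probability at most
$n^{-3.2(1-\gamma)+o(1)}$. Here $g$ is given by Theorem~\ref{thm:stretch} with
\[
 \beta=1,\qquad F(v)=\max\bigl\{0,\;p\norm v-\norm{Gv}^2/\norm v\bigr\},
 \qquad F(0)=0.
\]

Suppose that \eqref{eq:good} holds. Then $\norm{Gv}^2\leq M\norm v^2$ on every
plane. Differentiating $F$ in a unit direction $w$ within a plane gives
$|\ip{\nabla F(v)}{w}|\leq p+3M\leq4M$. Hence $\psi\leq25M^2$ for all pairs, and
the correction term in \eqref{eq:increment} has norm at most $5\tau M^2$.

\smallskip\noindent\textbf{Expanded pairs.}
If $\psi=0$, then $R\leq s^*$. If $\psi>0$, then $w$ lies in a plane containing
a vector with $F(v)>0$. The smaller eigenvalue on this plane is below $p$, so
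$J(\lambda_1)>0.8J_0$. By \eqref{eq:good}, the larger one satisfies
$J(\lambda_2)<0.8J_0$. Thus $\norm{Gw}^2\leq s_+(0.8)$, and \eqref{eq:tau} gives
$R\leq s_+\leq s^*$.

\smallskip\noindent\textbf{Contracted pairs.}
If $\norm{Gw}^2>q$, then $R\geq s_1$ by \eqref{eq:tau}. Otherwise
$F(w)\geq p-q$, so Theorem~\ref{thm:stretch}(a) gives $\psi\geq c$. In that case
$\tau\sqrt\psi\in[\sqrt\rho,5\tau M]$.

Since $\psi$ depends on $G$, we discretize it. Fix a finite subset $\mathcal T$
of this interval that comes within $(\sqrt{s_2}-\sqrt{s_1})/\sqrt M$ of each of
its points. It does not depend on $n$. If \eqref{eq:good} holds and a pair has
$R<s_1$, then $\norm{Gw+t\zeta}^2\leq s_2$ for some $t\in\mathcal T$.

For fixed $t$, the unconditional law of $\norm{Gw+t\zeta}^2$ is that of
$(1+t^2)\chi_r^2/r$. By \eqref{eq:chernoff} and \eqref{eq:gamma}, the probability
that it is at most $s_2$ for some pair and some $t\in\mathcal T$ is at most
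\[
 n^2\,|\mathcal T|\exp\bigl(-rJ(s_2/(1+\rho))\bigr)=o(1).
\]

\smallskip\noindent\textbf{Uniformity in $\eps$.}
For large $n$, we have obtained distortion at most $\sqrt{s^*/s_1}$, which is
strictly smaller than $1+\eps$. As $\kappa$ is continuous, the same map proves
(a), with $\gamma/2$ in place of $\gamma$, for every accuracy in an open
neighborhood of $\eps$.

Decrease $\eps_0$ so that $7.9\,\eps^{-2}\leq0.99\,\kappa(\eps)$ on
$(0,\eps_0]$. Part (b) handles this range. Finitely many of the above
neighborhoods cover $[\eps_0,1/2]$, which gives universal $\gamma$ and $n_0$.
\end{proof}

\section{Proof of the stretching theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stretch}]
For $x,y\in X$, define
\[
 \eta(x)=\max_{z\in X}F(x-z),\qquad A_x=\frac{\eta(x)^2}2,\qquad
 \mathcal K(x,y)=\frac{2A_xA_y}{A_x+A_y+\beta\norm{x-y}^2},
\]
with $\mathcal K(x,y)=0$ when $A_xA_y=0$. Then
\[
 \mathcal K(x,y)=2\int_0^\infty
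 \bigl(A_xe^{-tA_x}\bigr)\bigl(A_ye^{-tA_y}\bigr)e^{-t\beta\norm{x-y}^2}\,dt.
\]
Gaussian kernels are positive semidefinite, so $\mathcal K$ is as well. Let
$g(x)\in\R^n$ be the column of $\mathcal K^{1/2}$ indexed by $x$.

Fix distinct $x,y$ and write $\Delta=\norm{x-y}$. Since $\mathcal K(x,x)=A_x$,
\begin{equation}\label{eq:kernel}
 \norm{g(x)-g(y)}^2
 =\frac{(A_x-A_y)^2+(A_x+A_y)\beta\Delta^2}{A_x+A_y+\beta\Delta^2}.
\end{equation}

\smallskip\noindent\textbf{The lower bound.}
As $F$ is even, both $\eta(x)$ and $\eta(y)$ are at least $F(x-y)$. Thus
$A_x+A_y\geq a^2\Delta^2$. Dropping $(A_x-A_y)^2$ from \eqref{eq:kernel} leaves
an increasing function of $A_x+A_y$, and (a) follows.

\smallskip\noindent\textbf{The upper bound.}
Suppose that $\psi>0$. By symmetry, assume $\eta(x)\geq\eta(y)$; then
$\eta(x)>0$. From \eqref{eq:kernel},
\begin{equation}\label{eq:upper}
 \psi\Delta^2\leq\beta\Delta^2+\frac{(A_x-A_y)^2}{A_x+A_y}
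 \leq\beta\Delta^2+\bigl(\eta(x)-\eta(y)\bigr)^2,
\end{equation}
where the last step uses $(\eta(x)+\eta(y))^2\leq2(\eta(x)^2+\eta(y)^2)$.

Choose $z$ with $\eta(x)=F(x-z)$, and put $\varphi(t)=F(x-z-tw)$ for
$0\leq t\leq\Delta$. Let $t_1$ be the first zero of $\varphi$, or $t_1=\Delta$ if
there is none. In either case, $\varphi(t_1)\leq\varphi(\Delta)\leq\eta(y)$.

The function $\varphi$ is positive, and hence differentiable, on $(0,t_1)$. By
the mean value theorem, there is $t\in(0,t_1)$ such that $v=x-z-tw$ satisfies
\[
 0\leq\eta(x)-\eta(y)\leq\varphi(0)-\varphi(t_1)
 \leq\Delta\,|\ip{\nabla F(v)}{w}|.
\]
We have $F(v)>0$, and both $v$ and $w$ lie in the plane of $(x,y,z)$. Together
with \eqref{eq:upper}, this proves (b).
\end{proof}

\section{Construction of the height profile}\label{sec:profile}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Put $\mu=2-\beta=1.92$ and $t_0=\sqrt{6-\mu^2}=1.5210\ldots$. For
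$t_0\leq t\leq2$, define
\[
 \Lambda(t)=\frac1{\mu-\sqrt{t^2-t_0^2}},\qquad
 h(t)=\sqrt{\Lambda(t)-\frac1{\mu+t}}.
\]
For $t>2$, set $\Lambda(t)=\Lambda(2)$ and $h(t)=h(2)$. The function $h$ is
positive, continuous, and nondecreasing, and $h\leq h(2)<1.2$. For all
$t\geq t_0$,
\begin{equation}\label{eq:Lambda}
 h(t)^2+\frac1{\mu+t}\leq\Lambda(t),
 \qquad
 (6-t^2)\Lambda(t)+\frac1{\Lambda(t)}\leq2\mu.
\end{equation}
Both are equalities on $[t_0,2]$, the second because
$6-t^2=\mu^2-(t^2-t_0^2)$. Beyond $2$, the left sides decrease and the right
sides are constant. Define
\[
 b(t)=0\quad(t\leq t_0),\qquad b(t)=\frac12\int_{t_0}^th(u)\,du\quad(t>t_0).
\]
Since $\sqrt6-t_0<1$, we have
\begin{equation}\label{eq:bh}
 b\leq h/2\quad\text{and}\quad bh<1\qquad\text{on }[t_0,\sqrt6].
\end{equation}

\smallskip\noindent\textbf{Size of the correction.}
Direct evaluation gives the following lower bounds.
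\[
\begin{array}{c|cccccccccc}
 t&t_0&1.55&1.60&1.65&1.70&1.75&1.80&1.85&1.90&1.95\\ \hline
 h(t)\geq&.479&.573&.646&.707&.765&.822&.880&.942&1.008&1.081
\end{array}
\]
The last nine entries sum to $7.424$. By monotonicity,
\[
 2b(2)\geq0.028\cdot0.479+0.05\cdot7.424>0.384.
\]
Hence $b(2)>0.192$, and $\beta b(2)^2/(\beta+b(2)^2)>0.0252$.

On $(t_0,2)$, the derivative of $\beta b^2/(\beta+b^2)$ is at most $2bb'=bh<1$.
The left side of (a) is therefore increasing on $(-\infty,2]$, and (a) follows
from its value at $2$.

\smallskip\noindent\textbf{The inequality on a plane.}
The gradient of $F$ is homogeneous of degree zero, so we may assume
$\norm v=1$. In an orthonormal basis $v,v^\perp$ of $V$, write
\[
 H_V=\begin{pmatrix}t&m\\m&-p\end{pmatrix},
 \qquad t^2+2m^2+p^2\leq6.
\]
As $F(v)>0$, we have $t_0<t\leq\sqrt6$. Below, $b$, $h$, and $\Lambda$ are
evaluated at $t$.

The projection of $\nabla F(v)$ onto $V$ has coordinates $(b,2mb')=(b,mh)$. So
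(b) amounts to the positive semidefiniteness of
\[
 \mu I+H_V-\begin{pmatrix}b\\mh\end{pmatrix}\begin{pmatrix}b&mh\end{pmatrix}
 =\begin{pmatrix}
 \mu+t-b^2&m(1-bh)\\ m(1-bh)&\mu-p-m^2h^2
 \end{pmatrix}.
\]
The upper left entry is positive. By \eqref{eq:bh},
$(1-bh)^2\leq1-bh\leq1-b^2/(\mu+t)$, and therefore
\[
 \frac{(1-bh)^2}{\mu+t-b^2}\leq\frac1{\mu+t}.
\]
By the first inequality in \eqref{eq:Lambda}, the Schur complement is at least
$\mu-p-\Lambda m^2$. This is nonnegative, since the second inequality gives
\[
 p+\Lambda m^2\leq p-\frac\Lambda2p^2+\frac\Lambda2(6-t^2)
 \leq\frac1{2\Lambda}+\frac\Lambda2(6-t^2)\leq\mu.\qedhere
\]
\end{proof}

\section{Gaussian estimates}

It remains to prove the two propositions from the introduction.

\begin{proof}[Proof of Proposition~\ref{prop:planes}]
By \eqref{eq:chernoff}, for every $k\geq1$ and $t\geq0$,
\begin{equation}\label{eq:exp}
 \Prob\{kJ(\chi_k^2/k)\geq t\}\leq2e^{-t}.
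\end{equation}
A union bound over the directions proves (a).

For (b), fix a plane with orthonormal basis $e_1,e_2$. Let $A=r\norm{Ge_1}^2$.
Let $\xi$ be the component of $\sqrt r\,Ge_2$ along $Ge_1$, and let $B$ be the
squared norm of its remaining part. Then $A\sim\chi_r^2$, $B\sim\chi_{r-1}^2$,
and $\xi\sim N(0,1)$ are independent; this is Bartlett's decomposition.
Moreover,
\[
 \lambda_1+\lambda_2=\frac{A+B+\xi^2}r,\qquad\lambda_1\lambda_2=\frac{AB}{r^2}.
\]
Thus $J(\lambda_1)+J(\lambda_2)=J(A/r)+J(B/r)+\xi^2/(2r)$. Since
$J(B/r)\leq J(B/(r-1))+1/(2(r-1))$, we obtain
\[
 (r-1)\bigl(J(\lambda_1)+J(\lambda_2)\bigr)
 \leq rJ\Bigl(\frac Ar\Bigr)+(r-1)J\Bigl(\frac B{r-1}\Bigr)+\frac{\xi^2}2+\frac12.
\]

The three random terms are independent, and each has the tail bound in
\eqref{eq:exp}. Each is therefore stochastically dominated by $\log2$ plus a
standard exponential variable. A sum of three independent such exponentials
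exceeds $t$ with probability $e^{-t}(1+t+t^2/2)$.

Take $t=3\log n+6\log\log n-3$. The inequality in (b) then fails on a given plane
with probability $O(n^{-3}\log^{-4}n)$, and there are at most $n^3$ planes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
It suffices to treat $r=\lfloor(1-\gamma)\kappa(\eps)\log n\rfloor$. Let
$x_1,\ldots,x_n$ be independent standard Gaussian vectors in dimension
$d=\lceil\log^2n\rceil$. With probability $1-o(1)$, all their pairwise distances
are $(1+o(1))\sqrt{2d}$.

Choose $\theta>1$ and $\delta>0$ with $\theta(1-\gamma)<1-\delta$. As before,
let $s_-(\theta)<1<s_+(\theta)$ solve $J(s)=\theta J(s_\pm)$. Split off
$\lfloor n/N\rfloor$ disjoint groups of $N=\lceil n^{1-\delta}\rceil$ points.

\smallskip\noindent\textbf{A fixed linear map.}
Fix $T:\R^d\to\R^r$ with $\norm T=1$. Write $T=SU$, where $S$ is $r\times r$ and
$U$ has orthonormal rows. The vectors $y_i=Ux_i$ are independent standard
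Gaussians. Let $m$ be a median of $\norm{S\omega}$ for $\omega$ uniform on the
unit sphere. Since $\norm S=1$, we have $m=\Omega(r^{-1/2})$.

For $s=s_+(\theta)$, call a pair $\{i,j\}$ \emph{long} if
\[
 \norm{y_i}^2,\ \norm{y_j}^2=\tfrac{1+s}2\,r\pm r^{2/3},\qquad
 \norm{y_i-y_j}^2=2sr\pm r^{2/3},
\]
and $\norm{S(y_i-y_j)}\geq m\norm{y_i-y_j}$. Define \emph{short} pairs in the
same way, with $s=s_-(\theta)$ and the last inequality reversed.

Fix one of the two types. Tilt the law of $(y_i,y_j)$ by multiplying $y_i-y_j$ by
$\sqrt s$ and keeping $y_i+y_j$. Under the tilted law, the pair has that type
with probability at least $1/2-o(1)$. On this event, the density of the tilted
law relative to the original one is $e^{rJ(s)+o(r)}$. So the event has
probability $e^{-rJ(s)+o(r)}$ under the original law.

On the same event, the relative density of the marginal of $y_i$ is
$e^{rJ((1+s)/2)+o(r)}$, and $J((1+s)/2)\leq J(s)/2$ by convexity. Hence the
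conditional probability of the event given $y_i$ is at most
$e^{-rJ(s)/2+o(r)}$.

Put $Y=Ne^{-rJ(s)/2}\geq n^{1-\delta-\theta(1-\gamma)}$. Within one group, the
number of pairs of the given type has mean $Y^2n^{o(1)}$. Disjoint pairs are
independent, so its variance is at most $Y^3n^{o(1)}$. By Chebyshev's inequality,
a group contains both a long and a short pair with probability at least $1/2$
for large $n$. All groups fail with probability at most
$2^{-\lfloor n/N\rfloor}$.

\smallskip\noindent\textbf{All linear maps.}
The maps of norm one have a $1/d$-net of size at most
$(3d)^{rd}=e^{o(n^\delta)}$. With probability $1-o(1)$, each map in the net
therefore has both a long and a short pair. Their images have lengths at least
$(1-o(1))m\sqrt{2rs_+(\theta)}$ and at most $(1+o(1))m\sqrt{2rs_-(\theta)}$,
respectively.

Replacing a map of norm one by a nearest net point changes each image length by
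$O(d^{-1/2})=o(m\sqrt r)$. So every linear map has distortion at least
$\sqrt{s_+(\theta)/s_-(\theta)}-o(1)$. As $\theta>1$, this exceeds $1+\eps$ for
large $n$.
\end{proof}

\end{document}
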